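# Short proofs of sub-root-n convergence for control functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A control functional is a zero-mean function, fitted to one set of samples and subtracted from the integrand when averaging over another. This paper gives short, self-contained proofs that the resulting estimators converge faster than root-n. The main theorem of Oates, Girolami and Chopin (2014) assumes a boundary condition, a prediction-consistent fit and an averaging operator that commutes with integration. We obtain it from one orthogonality relation, and its Gaussian process form from one application of Fubini's theorem. The original proof of the main theorem was already brief, so the saving there is small. The larger saving is in proving prediction consistency, which those theorems assume. For independent samples from the target and an integrand that lies, up to a constant, in the reproducing kernel Hilbert space of the Gaussian process model, it follows from Bessel's inequality. A similarly short argument proves the main theorem of the 2017 journal version under weaker hypotheses, with mean square error $O(n^{-3/2})$ in place of $O(n^{-7/6})$. That exponent is due to Lam and Zhang (2023).

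Keywords: control variates, Stein's identity, reproducing kernels, variance reduction

## 1 Introduction

### 1.1 Objective

When simulation is expensive, the cost of estimating an expectation $\mu=\mathbb E[f(X)]$ is governed by the rate at which the error decays. The arithmetic mean

$$\bar\mu_n=\frac1n\sum_{i=1}^n f(x_i)$$

of $n$ independent and identically distributed (IID) draws has variance $\mathbb V[f(X)]/n$. Oates et al. (2014) showed that a control variate fitted to part of the sample gives variance $o(1/n)$, provided that the fit is prediction consistent, or "presistent". This is their Theorem 1. Their Theorem 2 specialises it to Gaussian processes (GPs), with presistency still assumed. In the journal version (Oates et al., 2017) the main theorem became a rate of convergence for a regularised fit.

Our objective is to prove all three statements as simply as possible, without using any lemma from either version. We also remove the presistency assumption for the original GP estimator when the samples are IID and the model is well specified.

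### 1.2 Comparison with other proofs

The existing arguments are of four kinds.

(i) Oates et al. (2014) establish conditional unbiasedness and apply the law of total variance. For GPs they calculate the covariance of the control functional and inspect its terms one at a time.

(ii) Oates et al. (2017) obtain mean square error $O(n^{-7/6})$ from a learning-theoretic bound of Sun and Wu (2009). Lam and Zhang (2023, Theorem 3) develop the integral operator method further and obtain a family of rates, including $O(n^{-3/2})$ for integrands in the reproducing kernel Hilbert space (RKHS). Both results assume a bounded kernel.

(iii) Oates et al. (2019) obtain smoothness-dependent rates from scattered data approximation, on bounded domains where the density is bounded away from zero.

(iv) Mourtada and Rosasco (2022) analyse ridge regression by exchangeability, the Sherman–Morrison identity and operator convexity. For bounded kernels and a well-chosen penalty their bound is sharper than our Theorem 4, but it diverges as the penalty tends to zero.

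The proofs below differ from these in three respects, and each adapts a known device.

(I) Theorem 1 needs neither a separate unbiasedness step nor a variance decomposition. It still rests on the classical fact behind (i), that uncorrelated errors add in mean square. We claim a shorter route here and no new idea.

(II) Theorem 2 needs no formula for the covariance. We write the fitted function as a covariance with a single random variable, which gives square integrability and zero mean together. This representation is Loève's (see Berlinet and Thomas-Agnan, 2004). That kernels and GP posterior means inherit linear constraints from sample paths is known from Ginsbourger et al. (2013) and Henderson et al. (2023).

(III) The error bounds in Theorems 3 and 4 need no resolvents, concentration inequalities or geometry of the domain. Theorem 3 sums orthogonal corrections, as in the method of Kaczmarz (1937) and the Newton basis of Müller and Schaback (2009). It then passes to expected error as in online-to-batch conversion (Cesa-Bianchi et al., 2004). Theorem 4 compares empirical and population second moments, a standard step in learning theory (Smale and Zhou, 2007) that Lin et al. (2020) apply to interpolation.

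### 1.3 Outline of the paper

Section 2 defines the estimators and states the results. Section 3 verifies the hypotheses for the scalar sine/Gaussian example of Oates et al. (2014), and Section 4 discusses limitations. The proofs are in Appendix A. Appendix B shows that an interchange of operators used in the original proof has to be counted among the hypotheses.

## 2 Methods

### 2.1 Set-up and notation

Let $X$ have a positive, differentiable density $\pi$ on an open set $\mathcal X\subseteq\mathbb R^d$, with score $u=\nabla\log\pi$. We also write $\pi$ for the distribution of $X$, and take $f\in\mathcal L^2(\pi)$.

The samples are divided into $\mathcal D_0=\{x_i\}_{i=1}^m$ and $\mathcal D_1=\{x_i\}_{i=m+1}^n$. Those in $\mathcal D_1$ are IID from $\pi$ and independent of $\mathcal D_0$. The distribution of $\mathcal D_0$ is arbitrary unless stated otherwise. Limits are taken with $m\to\infty$ and $n/(n-m)$ bounded, which includes the case where both sets grow linearly in $n$. Functions that depend on the samples are taken to be jointly measurable.

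### 2.2 Control functionals

For a differentiable vector field $\phi:\mathcal X\to\mathbb R^d$, put

$$\psi_\phi=\nabla\cdot\phi+\phi\cdot u,\qquad\text{so that}\qquad \pi\psi_\phi=\nabla\cdot(\pi\phi).$$

The *boundary condition* requires that $\pi\phi$ vanish on $\partial\mathcal X$, and that its flux through $\mathcal X\cap\{|x|=R\}$ tend to zero as $R\to\infty$. As in the original paper, we assume enough regularity for the divergence theorem to apply to $\pi\phi$ on $\mathcal X\cap\{|x|<R\}$. If $\psi_\phi$ is $\pi$-integrable, letting $R\to\infty$ in that theorem gives

$$\int\psi_\phi\,d\pi=0. \tag{1}$$

This identity goes back to Stein (1972). It was used for variance reduction by Assaraf and Caffarel (1999) and Mira et al. (2013).

Given a function $\hat\psi$ fitted to $\mathcal D_0$, define the surrogate, the estimator and the predictive square error by

$$\tilde f=f-\hat\psi,\qquad \hat\mu=\frac1{n-m}\sum_{i=m+1}^n\tilde f(x_i),\qquad \sigma^2_{\mathcal D_0}=\int(\tilde f-\mu)^2\,d\pi. \tag{2}$$

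The fit is *presistent* if $\mathbb E[\sigma^2_{\mathcal D_0}]\to0$. Convergence is *sub-root-n* if $n\mathbb V[\hat\mu]\to0$. When $\mathbb V[f(X)]>0$, this is the statement $\mathbb V[\hat\mu]/\mathbb V[\bar\mu_n]\to0$ of Oates et al. (2014).

### 2.3 Convergence at sub-root-n

The general construction takes $\hat\psi=\mathcal E_{\mathcal D_0}[\psi_\phi]$, where $\mathcal E_{\mathcal D_0}$ is a linear operator acting on functions of $\phi$. Examples are evaluation at a point estimate and posterior expectation. "Almost surely" means outside a set of fields that the operator disregards.

We use the operator exactly as Oates et al. (2014) do in their Eqn. 8. It preserves constants, the functions $\psi_\phi$ are almost surely integrable, and

$$\int\mathcal E_{\mathcal D_0}[\psi_\phi]\,d\pi=\mathcal E_{\mathcal D_0}\Big[\int\psi_\phi\,d\pi\Big]. \tag{3}$$

Eqn. 3 is automatic for a point estimate. It holds for an expectation whenever $\mathcal E_{\mathcal D_0}[\int|\psi_\phi|\,d\pi]<\infty$. Without it the theorem is false (Appendix B).

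**Theorem 1.** *Let $\mathcal E_{\mathcal D_0}$ be a presistent linear operator satisfying Eqn. 3, and let the boundary condition hold almost surely. Then $\hat\mu$ converges at sub-root-n.*

### 2.4 Gaussian process control functionals

#### 2.4.1 The estimator

Let the components of $\phi$ be independent centred GPs with covariance $k_0$ and differentiable paths. Write $\mathbb E_\phi$ for expectation under this prior. Then $\psi_\phi$ is a centred GP, with covariance

$$k(x,x')=\mathbb E_\phi[\psi_\phi(x)\psi_\phi(x')].$$

Put $K=(k(x_i,x_j))_{i,j\le m}$ and $\mathbf f=(f(x_j))_{j\le m}$. As in the original construction, $K$ is taken to be invertible.

The regression model is $f(x_j)=c+\psi_\phi(x_j)$, with a flat prior on $c$. Given $c$, Gaussian conditioning yields the mean $\sum_j[K^{-1}(\mathbf f-c\mathbf 1)]_j\,k(\cdot,x_j)$, which is affine in $c$. The posterior density of $c$ is proportional to $\exp\{-\frac12(\mathbf f-c\mathbf 1)^TK^{-1}(\mathbf f-c\mathbf 1)\}$. The posterior mean of $\psi_\phi$ is therefore

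$$\hat\psi=\sum_{j=1}^m a_jk(\cdot,x_j),\qquad a=K^{-1}(\mathbf f-\hat c\mathbf 1),\qquad \hat c=\frac{\mathbf 1^TK^{-1}\mathbf f}{\mathbf 1^TK^{-1}\mathbf 1}. \tag{4}$$

With this choice, $\hat\mu$ is the GP control functional (GPCF) estimator of Oates et al. (2014, Eqn. 18).

#### 2.4.2 Theoretical considerations

The assumptions are those of the original paper, with its numbering.

(A1) $f\in\mathcal L^2(\pi)$.

(A2) Each component of $u$ belongs to $\mathcal L^2(\pi)$.

(A3) $k_0$ has partial derivatives of the first and second orders.

(A4) $k_0$ and these derivatives are bounded.

(A5) Almost every draw $\phi$ from the prior satisfies the boundary condition.

(A6) The fit is presistent.

**Theorem 2.** *Under (A1)–(A5), for each fixed $\mathcal D_0$ the GPCF surrogate $\tilde f$ belongs to $\mathcal L^2(\pi)$ and has mean $\mu$. Hence, given $\mathcal D_0$, the estimator $\hat\mu$ is unbiased with finite variance. If (A6) also holds, it converges at sub-root-n.*

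Eqn. 3 is not assumed here, since the proof supplies the interchange.

#### 2.4.3 Removing the presistency assumption

Let $\mathcal H$ be the RKHS of $k$, with norm $\|\cdot\|$.

**Theorem 3.** *Assume (A1)–(A5) and $f-\mu\in\mathcal H$, with $k_0$ fixed. Let $\mathcal D_0$ be IID from $\pi$, with $K$ almost surely invertible for each $m$. Then (A6) holds, so the GPCF estimator converges at sub-root-n. If also $\kappa:=\sup_xk(x,x)<\infty$, then*

$$\sum_{m=1}^\infty\mathbb E[\sigma^2_{\mathcal D_0}]\le4\kappa\,\|f-\mu\|^2, \tag{5}$$

*and the mean square error is $o(n^{-2})$ when $m$ is drawn uniformly from the integers in $[n/3,2n/3]$, independently of the samples.*

### 2.5 Regularised control functionals

Let $k_+$ be a continuous positive semi-definite kernel on $\mathcal X$, with RKHS $\mathcal H_+$ and norm $\|\cdot\|_+$. For $\lambda>0$, let $s$ minimise

$$\frac1m\sum_{i=1}^m\big(f(x_i)-s(x_i)\big)^2+\lambda\|s\|_+^2 \tag{6}$$

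over $\mathcal H_+$. For $\lambda=0$, let $s$ be the interpolant of least norm. Define $\hat\mu$ by Eqn. 2 with $\hat\psi=s-\int s\,d\pi$.

**Theorem 4.** *Suppose that $f\in\mathcal H_+$, that $M^2:=\int k_+(x,x)^2\,\pi(dx)<\infty$, and that $\mathcal D_0$ is IID from $\pi$. Then for every $\lambda\ge0$ the estimator is unbiased and*

$$\mathbb E[(\hat\mu-\mu)^2]\le\frac{\|f\|_+^2}{n-m}\Big(\lambda+\frac{4M}{\sqrt m}\Big).$$

*In particular, this is $O(n^{-3/2})$ when $\lambda=O(m^{-1/2})$ and $m/n$ tends to a limit in $(0,1)$.*

The main theorem of Oates et al. (2017), numbered Theorem 2 in the arXiv version of April 2016, concerns this estimator with $k_+=1+k$. Its hypotheses make $k_+$ continuous and bounded, and include $f\in\mathcal H_+$, IID sampling and the same choices of $\lambda$ and $m$. It concludes unbiasedness and mean square error $O(n^{-7/6})$, so Theorem 4 contains it. The gradient-based form of the kernel serves only to make $\int s\,d\pi$ computable.

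## 3 Application: the scalar sine/Gaussian example

Take $\pi$ standard normal on $\mathbb R$, $f(x)=\sin(bx)$ with $b>0$, and $k_0(x,x')=\exp\{-(x-x')^2/2\ell^2\}$. Then $\mu=0$ and (A1)–(A4) hold. Oates et al. (2014, Section 3.1) expected (A6) to hold in this setting but did not prove it. We check the remaining hypotheses of Theorem 3 for IID samples.

*Boundary condition.* We have $\mathbb E_\phi\int(|\phi|+|\psi_\phi|)\,d\pi<\infty$. So, almost surely, both $\pi\phi$ and its derivative $\pi\psi_\phi$ are Lebesgue integrable. This forces $\pi\phi\to0$ at $\pm\infty$.

*Invertibility.* Let $\rho$ be the $N(0,\ell^{-2})$ density, so that $k_0(x,x')=\int\cos(\omega(x-x'))\rho(\omega)\,d\omega$. Applying $\partial_x-x$ in each argument gives

$$k(x,x')=\int\xi_x(\omega)\cdot\xi_{x'}(\omega)\,\rho(\omega)\,d\omega,\qquad \xi_x(\omega)=(\partial_x-x)(\cos\omega x,\ \sin\omega x).$$

In complex notation $\xi_x(\omega)=(i\omega-x)e^{i\omega x}$. These functions of $\omega$ are linearly independent for distinct $x$, so $K$ is almost surely invertible.

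*Membership of $\mathcal H$.* The space $\mathcal H$ consists of the functions $x\mapsto\int w\cdot\xi_x\,\rho\,d\omega$ with $w\in\mathcal L^2(\rho;\mathbb R^2)$. Differentiating $e^{(\omega^2-b^2)/2}\sin\omega x$ in $\omega$ shows that

$$\sin(bx)=\int_0^b e^{(\omega^2-b^2)/2}\,(\omega\sin\omega x+x\cos\omega x)\,d\omega.$$

The factor in parentheses is minus the first coordinate of $\xi_x(\omega)$, and $\rho$ is bounded away from zero on $[0,b]$. Hence $f\in\mathcal H$.

The GPCF estimator therefore converges at sub-root-n in this example, for every fixed $\ell>0$.

## 4 Discussion

Sub-root-n convergence depends on two properties of the residual $\tilde f-\mu$. Its mean is zero, which makes the errors on $\mathcal D_1$ orthogonal. Its mean square vanishes, which for a well-specified kernel model follows from elementary Hilbert space geometry.

Theorems 1 and 2 carry the assumptions of the original arguments. Theorems 3 and 4 require a fixed kernel, IID training samples and an integrand in the corresponding space. They do not cover (i) misspecified integrands, (ii) Markov chain samples or (iii) the biased estimator that uses all samples for fitting. Nor do they recover the faster rates that Oates et al. (2019) and Lam and Zhang (2023) obtain under further smoothness assumptions.

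## A Proofs

*Proof of Theorem 1.* By Eqns. 1 and 3, the residual $r=\tilde f-\mu$ satisfies $\int r\,d\pi=0$. For $m<i<j$, integrating over $x_j$ first gives $\mathbb E[r(x_i)r(x_j)]=0$. Hence

$$\mathbb V[\hat\mu]\le\mathbb E[(\hat\mu-\mu)^2]=\frac1{(n-m)^2}\sum_{i=m+1}^n\mathbb E[r(x_i)^2]=\frac{\mathbb E[\sigma^2_{\mathcal D_0}]}{n-m}. \tag{7}$$

By presistency the right-hand side is finite for large $m$, which justifies the integrations, and is $o(1/n)$. □

Eqn. 7 uses only $\int r\,d\pi=0$ and $\mathbb E[\sigma^2_{\mathcal D_0}]<\infty$. It therefore applies to any fit with these two properties, including one based on a fixed $\mathcal D_0$.

*Proof of Theorem 2.* By (A3) and (A4), $\phi_i(x)$ and $\partial_i\phi_i(x)$ have variances bounded uniformly in $x$. For the latter, the variance of a difference quotient of $\phi_i$ is a mixed second difference quotient of $k_0$. The mean value theorem bounds this, and Fatou's lemma passes the bound to the derivative. Thus $k(x,x)\le C(1+|u(x)|^2)$ for a constant $C$, and (A2) gives

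$$\mathbb E_\phi\int\psi_\phi^2\,d\pi=\int k(x,x)\,\pi(dx)<\infty. \tag{8}$$

In particular $\psi_\phi$ is almost surely integrable, so Eqn. 1 holds almost surely by (A5).

Fix $\mathcal D_0$ and put $Z=\sum_ja_j\psi_\phi(x_j)$, so that

$$\hat\psi(x)=\mathbb E_\phi[Z\psi_\phi(x)].$$

The Cauchy–Schwarz inequality gives $\hat\psi(x)^2\le\mathbb E_\phi[Z^2]\,k(x,x)$, so $\hat\psi\in\mathcal L^2(\pi)$. Eqn. 8 also permits Fubini's theorem:

$$\int\hat\psi\,d\pi=\mathbb E_\phi\Big[Z\int\psi_\phi\,d\pi\Big]=0.$$

With (A1), $\tilde f$ is square integrable and has mean $\mu$. The remaining claims follow from Eqn. 7. □

(If (A5) is instead imposed under the posterior, apply Fubini's theorem there with $Z=1$. This is permitted because the posterior variance of $\psi_\phi(x)$ is at most $k(x,x)$.)

*Proof of Theorem 3.* Take the training sets for all $m$ from a single IID sequence $x_1,x_2,\dots$. Write $h=f-\mu$, $k_x=k(\cdot,x)$ and $e_m=h-\hat\psi$, and let

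$$V_m=\operatorname{span}\{k_{x_j}-k_{x_1}:j\le m\}.$$

Eqn. 4 gives $\mathbf 1^Ta=0$, so $\hat\psi\in V_m$. It also gives $e_m(x_j)=\hat c-\mu$ for all $j\le m$, so $e_m\perp V_m$. Thus $\hat\psi$ is the orthogonal projection of $h$ onto $V_m$. These spaces increase with $m$, so the differences $e_m-e_{m+1}$ are mutually orthogonal projections of $h$. By Bessel's inequality,

$$\sum_{m\ge1}\delta_m\le\|h\|^2,\qquad\text{where }\delta_m=\|e_m-e_{m+1}\|^2. \tag{9}$$

Put $v_m=k_{x_{m+1}}-k_{x_1}\in V_{m+1}$. Since $e_{m+1}\perp v_m$,

$$e_m(x_{m+1})-e_m(x_1)=\langle e_m-e_{m+1},v_m\rangle.$$

Given $x_1,\dots,x_m$, the left-hand side has variance $\sigma^2_{\mathcal D_0}$, because $\int e_m\,d\pi=0$ by Theorem 2. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E[\sigma^2_{\mathcal D_0}]\le\mathbb E\big[\delta_m\|v_m\|^2\big]. \tag{10}$$

Each $\|v_m\|^2$ has the law of $W=\|k_{x_2}-k_{x_1}\|^2\le2k(x_1,x_1)+2k(x_2,x_2)$, which is integrable by Eqn. 8. For any $t>0$, the right-hand side of Eqn. 10 is at most

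$$t\,\mathbb E[\delta_m]+\|h\|^2\,\mathbb E[W1_{W>t}].$$

Eqn. 9 implies $\mathbb E[\delta_m]\to0$. Letting $m\to\infty$ and then $t\to\infty$ proves (A6).

If $\kappa<\infty$ then $\|v_m\|^2\le4\kappa$, and summing Eqn. 10 gives Eqn. 5. For the random split, Eqn. 7 bounds the mean square error by $O(n^{-2})\sum_{m\ge n/3}\mathbb E[\sigma^2_{\mathcal D_0}]$. This sum is the tail of a convergent series. □

*Proof of Theorem 4.* Put $g=f-s$. Comparing $s$ with the candidate $f$ in Eqn. 6, or in the interpolation problem, gives

$$\frac1m\sum_{i=1}^m g(x_i)^2\le\lambda\|f\|_+^2,\qquad \|s\|_+\le\|f\|_+.$$

Hence $\|g\|_+\le2\|f\|_+$.

In the Hilbert space $\mathcal H_+\otimes\mathcal H_+$, which is separable because $k_+$ is continuous, put $T_x=k_+(\cdot,x)\otimes k_+(\cdot,x)$. Then $g(x)^2=\langle g\otimes g,T_x\rangle$ and $\|T_x\|=k_+(x,x)$. Let

$$\Delta=\int T_x\,\pi(dx)-\frac1m\sum_{i=1}^mT_{x_i}.$$

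This is an average of $m$ independent centred vectors. Cross terms vanish as in Eqn. 7, so $\mathbb E\|\Delta\|^2\le M^2/m$.

The residual $r=g-\int g\,d\pi$ has mean zero, and

$$\sigma^2_{\mathcal D_0}\le\int g^2\,d\pi=\frac1m\sum_{i=1}^mg(x_i)^2+\langle g\otimes g,\Delta\rangle\le\|f\|_+^2\big(\lambda+4\|\Delta\|\big).$$

Taking expectations and applying Eqn. 7 gives the bound. Unbiasedness follows from $\int r\,d\pi=0$. □

## B The interchange in Eqn. 3 cannot be omitted

Oates et al. (2014) attribute the interchange of operators to linearity and independence. These do not suffice, even when the operator is an expectation.

Let $\pi$ be standard normal and $f(x)=x$. Let $\beta$ be the mean of $m$ IID training samples, and define

$$G(x)=\frac1{\pi(x)}\int_0^x(t-\beta)\pi(t)\,dt,\qquad\text{so that}\qquad\psi_G(x)=x-\beta.$$

Put $\chi_0=0$, and for $j\ge1$ choose a smooth, compactly supported $\chi_j$ equal to one on $[-j,j]$. Let $\mathcal E_{\mathcal D_0}$ be expectation under the law that gives probability $2^{-j}$ to the field $2^j(\chi_j-\chi_{j-1})G$, for $j\ge1$.

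Each such field has compact support and so satisfies the boundary condition. At each $x$, the series for $\mathcal E_{\mathcal D_0}[\psi_\phi(x)]$ has finitely many non-zero terms and telescopes to $x-\beta$. Hence $\tilde f\equiv\beta$ and $\mathbb E[\sigma^2_{\mathcal D_0}]=1/m$, so the operator is presistent. Yet $\hat\mu=\beta$, and $\mathbb V[\hat\mu]/\mathbb V[\bar\mu_n]=n/m\ge1$.
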